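\documentclass[11pt]{amsproc}
\usepackage{amssymb, amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\B}{\mathcal B}
\newcommand{\EA}{\exists\forall\mathbb R}

\begin{document}

\title{The Completion Problem in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how hard it is to recognize a family which is one measurement short of phase retrieval, when the entries are rational or Gaussian rational and the dimension is part of the input. Our first main theorem shows that deciding whether one vector completes a complex frame is complete for $\EA$, the second level of the real polynomial hierarchy. The second proves the same for adding one subspace, of any dimension, to a real or complex family of subspaces of bounded dimension. This answers a problem of Cahill, Casazza, Jasper and Woodland in the negative. It also shows that no polynomial-size existential criterion can replace the one they proposed, unless $\EA=\forall\R$. In the other direction, we give a formula of Hall type for real vectors. It implies that whenever real subspaces do phase retrieval, so do two generic vectors from each of them. No bounded number of vectors from each subspace suffices in the complex case.
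\end{abstract}

\maketitle

\section{Introduction}

Balan, Casazza and Edidin \cite{BCE} showed that real vectors do phase retrieval exactly when they have the complement property, so that $2N-1$ generic vectors suffice in $\R^N$. Conca, Edidin, Hering and Vinzant \cite{CEHV} proved that $4N-4$ generic vectors suffice in $\C^N$. Phase retrieval by projections was developed by Cahill, Casazza, Peterson and Woodland \cite{CCPW} and by Edidin \cite{E}. For complex vectors and for subspaces, a careful choice can beat the generic count. Vinzant \cite{V} found eleven vectors which work in $\C^4$, a number recently shown to be optimal by Huang and Kim \cite{HK}, and Xu \cite{X} found six planes which work in $\R^4$.

Cahill, Casazza, Jasper and Woodland \cite{CCJW} asked what must be added to a \emph{given} family. A real frame can be completed by one vector exactly when every partition into two non-spanning sets yields two hyperplanes, and then an open dense set of vectors will do. They showed that the same condition, applied to orthonormal bases, is necessary for completing a family of subspaces by one subspace. In \cite[Problem 5.4]{CCJW} they asked whether it is sufficient.

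We prove that both completion by one complex vector (Theorem \ref{complex}) and completion by one real or complex subspace (Theorem \ref{subspace}) are $\EA$-complete. Thus every statement of the form ``there are real numbers such that for all real numbers\dots'' can be encoded efficiently in either question. The hyperplane condition is therefore not sufficient, and it cannot be repaired by a richer kind of witness unless the real hierarchy collapses. Without any hypothesis on complexity classes, we also obtain complex frames whose integer completions all have exponentially many digits. These are worst case results, and the families used are highly redundant. For contrast, Section \ref{real} treats real vectors, where partitions give an exact answer even if the vectors must be drawn from prescribed subspaces.

Earlier problems known to be complete at this level of the hierarchy include Hausdorff distance \cite{JKM} and escape from a compact set \cite{DC}, by the work of Schaefer and \v Stefankovi\v c \cite{SS}, on which our reduction rests. We use the description of phase retrieval by matrices of rank two from \cite{HMW, BCMN}, its relation to nonsingular bilinear maps from \cite{WX}, and the standard splitting of a formula into additions and multiplications, as in \cite{Sh}. There are two main difficulties. The added measurement can read the auxiliary variables of the encoding, and we must hide them from it. An added subspace can have any dimension, and we must force it to be small.

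\section{Phase Retrieval and Decision Problems}

This section fixes the terminology and states the results we quote. Throughout, $\F$ is $\R$ or $\C$, and a vector is treated as the subspace it spans.

\begin{definition}
Subspaces $\{W_i\}_{i=1}^M$ of $\F^N$, with orthogonal projections $P_i$, do {\bf phase retrieval} if $\|P_iu\|=\|P_iv\|$ for all $i$ forces $u=cv$ with $|c|=1$. A subspace {\bf completes} a family if the enlarged family does phase retrieval.
\end{definition}

\begin{theorem}[\cite{BCE}]\label{cp}
Vectors in $\R^N$ do phase retrieval if and only if, in every partition into two sets, one of the sets spans $\R^N$.
\end{theorem}

\begin{definition}
The {\bf kernel} of a family is the real space of self-adjoint matrices $Q$ with $\tr(P_iQ)=0$ for all $i$. An {\bf ambiguity} is a nonzero member of the kernel of the form $uu^*-vv^*$.
\end{definition}

A family does phase retrieval exactly when it has no ambiguity. So a subspace with projection $P$ completes the family exactly when $\tr(PQ)\ne0$ for every ambiguity $Q$. A real matrix has the form $uu^*-vv^*$ if and only if it equals
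\[x\odot y:=xy^T+yx^T\]
for some real vectors $x,y$.

A decision problem belongs to $\EA$ if it has a polynomial time many-one reduction to the truth of sentences
\[(\exists a\in\R^n)(\forall b\in\R^m)\ \phi(a,b),\]
where $\phi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The classes $\exists\R$ and $\forall\R$ are defined with one block of quantifiers. They contain NP and coNP respectively, and $\EA$ contains $\Sigma_2^p$.

In our decision problems, each subspace is given by spanning vectors with entries in $\mathbb Q$ or $\mathbb Q(i)$, written in binary. The added vector or subspace may have arbitrary entries. These problems lie in $\EA$, since they ask whether there is a vector, or a matrix $P=P^*=P^2$, such that for all $u,v$ equal measurements imply $uu^*=vv^*$.

For a polynomial $p(a,b)$, define the compact set
\[\B_p=\{a\in[0,1]^n:\ p(a,b)=0\text{ for some }b\in[0,1]^m\}.\]

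\begin{theorem}[\cite{SS}]\label{ss}
Deciding whether $\B_p\neq[0,1]^n$ is $\EA$-complete, even for integer polynomials $p$ of bounded degree.
\end{theorem}

We also need the following fact.

\begin{theorem}[\cite{Cal}]\label{calabi}
If two real quadratic forms in at least three variables have no common nonzero zero, then some linear combination of them is positive definite. In particular, two traceless quadratic forms on $\R^3$ have a common zero on the unit sphere.
\end{theorem}

\section{Real vectors which allow phase retrieval}\label{real}

We begin with the case in which partitions tell the whole story. For subspaces $\{W_i\}_{i=1}^M$ of $\R^N$, write $W_I=\sum_{i\in I}W_i$. Rado's theorem \cite{R}, in its rank form, states that
\begin{equation}\label{rado}
\max_{\varphi_i\in W_i}\dim\lspan\{\varphi_i\}_{i\in S}=\min_{I\subset S}\big(\dim W_I+|S\setminus I|\big).
\end{equation}

\begin{theorem}\label{hall}
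The least $k\ge0$ for which one vector from each $W_i$, together with $k$ further vectors, can do phase retrieval in $\R^N$ is $\max(\delta,0)$, where
\[\delta=\max\big(\codim W_I+\codim W_J-1-(M-|I|-|J|)\big)\]
over all disjoint $I,J$ with $W_I,W_J\ne\R^N$. For this $k$, an open dense set of choices works.
\end{theorem}

\begin{proof}
Append $k$ copies of $\R^N$ to the list. Outside a proper algebraic set of choices, the maximum in \eqref{rado} is attained for all $S$ at once. By Theorem \ref{cp}, such a choice does phase retrieval if any choice does. It fails exactly when there are $S$, $I\subset S$ and $J\subset S^c$ with
\[|S\setminus I|<\codim W_I\quad\text{and}\quad|S^c\setminus J|<\codim W_J.\]
For given disjoint $I,J$, such an $S$ exists exactly when both codimensions are positive and $M+k-|I|-|J|\le\codim W_I+\codim W_J-2$. Positivity excludes the appended indices from $I$ and $J$. So failure is equivalent to $k<\delta$.
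\end{proof}

Taking the $W_i$ to be lines gives the number of vectors needed to complete a real frame. In particular, a pair of index sets certifies that $k$ vectors are not enough, and completion of real frames by $k$ vectors lies in coNP.

\begin{remark}\rm
The count in \cite[Theorem 4.1]{CCJW} uses only one of the two codimensions and can be too small. For $\{e_1,e_2,e_1+e_2,e_3,e_4,e_3+e_4\}$ in $\R^4$ it gives $2$, while both Theorem \ref{hall} and \cite[Theorem 4.3]{CCJW} give $3$.
\end{remark}

If subspaces do phase retrieval, then so does any union of their orthonormal bases \cite{CCPW, CCJW}. In the real case, two vectors from each are already enough.

\begin{theorem}\label{two}
If $\{W_i\}_{i=1}^M$ does phase retrieval in $\R^N$, then $\{\varphi_i,\psi_i\}_{i=1}^M$ does phase retrieval for an open dense set of choices $\varphi_i,\psi_i\in W_i$.
\end{theorem}

\begin{proof}
List each subspace twice, and let $I,J$ be as in Theorem \ref{hall} for this list. Let $L$ be the set of original indices with neither copy in $I\cup J$. Take nonzero $x\perp W_I$ and $y\perp W_J$. Then $\langle P_ix,y\rangle=0$ for $i\notin L$. Since $x\odot y$ is not an ambiguity, $(\langle P_ix,y\rangle)_{i\in L}\ne0$.

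Fixing $y$ gives an injective linear map of $x$, so $|L|\ge\codim W_I$. Likewise $|L|\ge\codim W_J$. At least $2|L|$ members of the doubled list lie outside $I\cup J$, and hence $\delta<0$.
\end{proof}

The six planes of \cite{X} show that one vector from each subspace need not suffice. Example \ref{nosel} will show that Theorem \ref{two} has no complex analogue.

\section{Varieties which miss a linear subspace}

This section contains the construction behind both main theorems. We encode the question in Theorem \ref{ss} as the existence of a subspace of codimension two which misses a real projective variety.

\begin{definition}
A {\bf simple quadric} is a quadratic form $\ell_1m_1+\ell_2m_2$, where the $\ell_k,m_k$ are rational linear forms. A subset $X$ of a real projective space is {\bf $h$-avoidable} if there are $h$ real linear forms with no common zero on $X$.
\end{definition}

Fix $p$, given by an arithmetic formula with rational constants, and identify $\R^2$ with $\C$. A \emph{test} is a triple $(c,w,v)$ with $0\neq c\in\R^{2n}$, $w,v\in\C$ and $|v|=1$. A vector $\mathbf f=(f_1,\dots,f_n,g_1,\dots,g_n)\in\C^{2n}$ \emph{passes} the test if
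\[c\cdot\mathbf f\notin w+[0,\infty)v.\]
A closed half-plane is a union of rays from one boundary point. So a semicircle of tests can confine $c\cdot\mathbf f$ to an open half-plane. Let $\Gamma$ be the compact set of tests which expresses the following conditions:
\begin{enumerate}
\item $0<\re f_j<1$, $\re(g_j-f_j)>0$ and $\im g_j>\re g_j$, for each $j$.
\item $f_j\notin s+is^2+[0,\infty)i$, for each $j$ and each $s\in[0,1]$.
\item $\im\sum_j(f_j-2a_jg_j)>-\|a\|^2$, for each $a\in\B_p$.
\end{enumerate}
We take the boundary points $w$ to be $0$ or $1$ in (1), and $-i\|a\|^2$ in (3).

\begin{lemma}\label{tests}
Some $\mathbf f$ passes all tests in $\Gamma$ if and only if $\B_p\ne[0,1]^n$. For each such $\mathbf f$, the point $(\re f_j)_j$ lies in $(0,1)^n\setminus\B_p$.
\end{lemma}

\begin{proof}
Suppose $\mathbf f$ passes, and put $a_j=\re f_j\in(0,1)$. By (1) and (2), $\im g_j>a_j$ and $\im f_j<a_j^2$. Hence $\im\sum_j(f_j-2a_jg_j)<-\|a\|^2$, and (3) gives $a\notin\B_p$.

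Conversely, suppose $\B_p\neq[0,1]^n$. As $\B_p$ is closed, there is $a'\in(0,1)^n\setminus\B_p$. For $\epsilon>0$ put
\[f_j=a_j'+i\big((a_j')^2-\epsilon\big),\qquad g_j=a_j'+\epsilon+i(a_j'+2\epsilon).\]
Then (1) and (2) hold. For $a\in\B_p$,
\[\im\sum_j(f_j-2a_jg_j)+\|a\|^2\ge\|a-a'\|^2-5n\epsilon,\]
so (3) holds when $\epsilon$ is small.
\end{proof}

Next define
\[Y=\{(-(1-t)v-tw,\ tc):\ (c,w,v)\in\Gamma,\ 0\le t\le1\}\subset\C\times\R^{2n}=\R^{2n+2}.\]
This set omits $0$. The tests for $0<\re f_j<1$ use every direction $v$, so $Y$ contains the unit circle of $\C\times\{0\}$.

\begin{lemma}\label{Y}
A real linear map $\lambda:\R^{2n+2}\to\R^2$ with no zero on $Y$ exists if and only if $\B_p\ne[0,1]^n$.
\end{lemma}

\begin{proof}
Such a map is invertible on $\C\times\{0\}$. After composing with the inverse, it has the form $\lambda(w,c)=w+c\cdot\mathbf f$. A map of this form vanishes at a point of $Y$ exactly when $t>0$ and $c\cdot\mathbf f=w+\frac{1-t}{t}v$. Now apply Lemma \ref{tests}.
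\end{proof}

\begin{lemma}\label{lift}
One can construct in polynomial time a list of simple quadrics in variables $\zeta=(\zeta_0,\dots,\zeta_r)$, and a linear map $\Lambda$, such that:
\begin{enumerate}
\item The only real solution with $\zeta_0=0$ is $\zeta=0$.
\item The set $\mathcal V$ of real solutions with $\zeta_0=1$ is connected, and $\Lambda\mathcal V=Y$.
\item Each quadric and each row of $\Lambda$ involves a bounded number of variables.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\Gamma$ is a union of $O(n)$ pieces. Each is described by polynomial equations and weak inequalities in $(c,w,v)$ and the bounded parameters $s,a,b$. Replace each inequality $e\ge0$ by $e=u^2$ with a new variable $u$, each conjunction by a sum of squares, and the union by a product. Then $\Gamma$ is the projection of the zero set of one arithmetic formula of polynomial length.

Assign a variable $\pi_k$ to each input and each node of this formula. Its vanishing becomes a system of equations of the types
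\[\pi_k=\pi_i+\pi_j,\qquad\pi_k=\pi_i\pi_j,\qquad\pi_k=\text{constant}.\]
Each point of $\Gamma$ lifts to a solution in which the extra inputs of the unused pieces are zero. The values in a formula grow at most exponentially with its length. So there is a computable integer $R$, with polynomially many digits, which bounds all $|\pi_k|$ in these lifts. Adjoin equations $\pi_k^2+(\pi_k')^2=R^2$, and let $\pi$ denote all the variables.

Make each equation homogeneous of degree two using a variable $t$. The resulting quadrics are simple, and $t=0$ forces $\pi=0$. Let $\pi_c,\pi_w,\pi_v$ be the coordinates which correspond to $c,w,v$. Finally, introduce variables $\zeta_0$, $t'$ and $v=(v_1,v_2)$, with the simple equations
\[\zeta_0\pi_v=tv,\qquad v_1^2+v_2^2=\zeta_0^2,\qquad t^2+(t')^2=\zeta_0t,\]
and put $\Lambda\zeta=(\pi_v-v-\pi_w,\pi_c)$. Parts (1) and (3) are immediate.

On $\mathcal V$ we have $0\le t\le1$. For $t>0$ the triple $(\pi_c,\pi_w,\pi_v)/t$ ranges over $\Gamma$, and its last entry is $v$. The points with $t=0$ form the circle $|v|=1$. Thus $\Lambda\mathcal V=Y$. Scaling $(t,\pi)$ down to zero, while fixing $v$ and adjusting $t'$, joins every point of $\mathcal V$ to this circle.
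\end{proof}

We cannot use $\mathcal V$ itself, since the form $\zeta_0$ has no zero on it. The next construction multiplies the variables $\zeta$ by a traceless matrix, which makes them useless to any pair of linear forms.

\begin{theorem}\label{variety}
From $p$ one can construct in polynomial time a list of simple quadrics on some $\R^d$, each involving a bounded number of variables, whose real projective zero set $X$ has the following properties:
\begin{enumerate}
\item $X$ is nonempty and connected.
\item $X$ is $2$-avoidable if and only if $\B_p\ne[0,1]^n$.
\item If two forms with integer coefficients bounded by $R$ have no common zero on $X$, then $(0,1)^n\setminus\B_p$ contains a rational point with denominators at most $18R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1\le i\le2n+2$ and $1\le k\le r$, take a symmetric $3\times3$ matrix $A_i$ and a traceless symmetric $3\times3$ matrix $\omega_{ik}$. Their independent entries are the coordinates of $\R^d$. Put
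\[\xi_i=\tr A_i,\qquad\omega_{i0}=A_i-\tfrac13\xi_iI.\]
Then $(\xi,\omega)$ is another linear system of coordinates. A \emph{fiber} of $\omega$ is a vector in $\R^{r+1}$ obtained by fixing $i$ and a matrix position and letting $k=0,\dots,r$. Impose these conditions:
\begin{itemize}
\item[(a)] The tensor $A\in\R^{2n+2}\otimes\R^3\otimes\R^3$ has rank at most one.
\item[(b)] The tensor $\omega\in\R^{2n+2}\otimes\R^{r+1}\otimes\R^9$ has rank at most one.
\item[(c)] Every fiber $\eta$ satisfies the equations of Lemma \ref{lift}.
\item[(d)] For every fiber $\eta$, the vectors $\xi$ and $\Lambda\eta$ are linearly dependent.
\end{itemize}
Conditions (a), (b) and (d) say that certain $2\times2$ minors vanish. So we have polynomially many simple quadrics, each in a bounded number of variables.

Consider a nonzero solution. If $A=0$, then every fiber has $\eta_0=0$, and (c) gives $\omega=0$. Hence $A\ne0$. By (a) and symmetry, $A_i=\xi_i\sigma\sigma^T$ with $\xi\neq0$ and $\|\sigma\|=1$. Put
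\[\Theta_\sigma=\sigma\sigma^T-\tfrac13I\neq0.\]
By (b), $\omega=\xi\otimes\zeta\otimes\Theta_\sigma$ with $\zeta_0=1$. By (c) and (d), $\zeta\in\mathcal V$ and $\xi$ is a multiple of $\Lambda\zeta\neq0$. All points of this form are solutions, so
\[X=\big\{[\Lambda\zeta,\ \Lambda\zeta\otimes\zeta\otimes\Theta_\sigma]:\ \zeta\in\mathcal V,\ \|\sigma\|=1\big\}.\]
This proves (1).

Write a pair of linear forms as $\lambda(\xi)+\mu(\omega)$, with values in $\R^2$. Suppose $\lambda(\Lambda\zeta)=0$ for some $\zeta\in\mathcal V$. The two components of
\[\sigma\longmapsto\mu(\Lambda\zeta\otimes\zeta\otimes\Theta_\sigma)\]
are restrictions of traceless quadratic forms to the unit sphere. By Theorem \ref{calabi} they have a common zero, which gives a zero of the pair on $X$. Thus, if the pair has no zero on $X$, then $\lambda$ has none on $Y$. Conversely, if $\lambda$ has no zero on $Y$, the pair with $\mu=0$ has none on $X$. Now (2) follows from Lemma \ref{Y}.

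In (3), the matrix of $3\lambda$ has integer entries bounded by $3R$. The normalization in Lemma \ref{Y} inverts a $2\times2$ submatrix, whose determinant is at most $18R^2$ in absolute value. Lemma \ref{tests} gives the required point.
\end{proof}

Two observations will connect avoidability with measurements.

\begin{lemma}\label{products}
A connected set $X$ is $h$-avoidable if and only if some sum of $h$ products of pairs of real linear forms has no zero on $X$.
\end{lemma}

\begin{proof}
For one direction take a sum of squares. For the other, the form
\[4\sum_{k=1}^h\ell_km_k=\sum_{k=1}^h(\ell_k+m_k)^2-\sum_{k=1}^h(\ell_k-m_k)^2\]
has constant sign on $X$. According to this sign, either the forms $\ell_k+m_k$ or the forms $\ell_k-m_k$ have no common zero on $X$.
\end{proof}

\begin{lemma}\label{cone}
For $h\ge3$, let $X^{(h)}$ be the projective zero set of the quadrics of Theorem \ref{variety} in $\R^d\oplus\R^{h-2}$, where the new variables occur in no equation. Then $X^{(h)}$ is connected, and it is $h$-avoidable if and only if $X$ is $2$-avoidable.
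\end{lemma}

\begin{proof}
The set $X^{(h)}$ is the union of the lines joining $X$ to the projective space of $\R^{h-2}$, so it is connected. Two forms avoiding $X$, together with the new coordinates, avoid $X^{(h)}$.

Conversely, $h$ forms avoiding $X^{(h)}$ define an injective map on $\R^{h-2}$. After row operations, the first $h-2$ are invertible there and the last two vanish there. A common zero of the last two on $X$ would extend to a common zero of all $h$ forms on $X^{(h)}$.
\end{proof}

\section{Complex frames which are one vector short}

We now prove the first main theorem. As in \cite[Theorem 4.3]{CCJW}, we start from two orthogonal summands on which phase retrieval already holds.

\begin{lemma}\label{frame}
Given simple quadrics on $\R^d$ with projective zero set $X$, one can construct in polynomial time a frame for $\C^d\oplus\C^d$, with entries in $\mathbb Q(i)$, whose ambiguities are the matrices
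\[\pm Q_z,\qquad Q_z=\begin{pmatrix}0&zz^T\\zz^T&0\end{pmatrix},\quad[z]\in X.\]
\end{lemma}

\begin{proof}
In each summand take the vectors $e_j$, $e_j+e_k$ and $e_j+ie_k$. Their kernel consists of the matrices
\[Q=\begin{pmatrix}0&S\\S^*&0\end{pmatrix}.\]
Such a matrix is a nonzero difference $uu^*-vv^*$ exactly when $\rank S=1$. Add the vectors $(e_j,ie_k)$, which force $S$ to be real.

For real $S$ and $\varphi=(a_1+ia_2,\ b_1+ib_2)$, with $a_k,b_k\in\R^d$, we have
\begin{equation}\label{meas}
\varphi^*Q\varphi=2\,(a_1^TSb_1+a_2^TSb_2).
\end{equation}
So each equation $S_{jk}=S_{kj}$ is imposed by one vector. After adding these, $\rank S=1$ means $S=\pm zz^T$ with $z\ne0$. By \eqref{meas}, one further vector imposes each simple quadric on $z$.
\end{proof}

\begin{theorem}\label{complex}
Deciding whether one vector completes a given frame for $\C^N$, with entries in $\mathbb Q(i)$ and $N$ part of the input, is $\EA$-complete.
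\end{theorem}

\begin{proof}
Membership was noted in Section 2. Given $p$, apply Theorem \ref{variety} and Lemma \ref{frame}. By \eqref{meas}, a vector completes the frame exactly when
\[(a_1\cdot z)(b_1\cdot z)+(a_2\cdot z)(b_2\cdot z)\]
has no zero on $X$. By Lemma \ref{products}, such a vector exists exactly when $X$ is $2$-avoidable, that is, when $\B_p\ne[0,1]^n$. Theorem \ref{ss} finishes the proof.
\end{proof}

If one vector completes a real frame of $M$ vectors, then the vectors which fail to do so lie in at most $2^M$ hyperplanes. Hence some completion has entries in $\{0,1,\dots,2^M\}$. The complex case is very different.

\begin{corollary}
For each $n\ge1$ there is a complex frame, of bit size polynomial in $n$, which one vector completes, but for which every completing vector with Gaussian integer entries has an entry of modulus greater than $2^{2^{n-1}}/9$.
\end{corollary}

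\begin{proof}
Use $p=\prod_{j=1}^n(a_j-a_{j+1}^2-b_j)$, with $a_{n+1}=1/2$. A point of $(0,1)^n$ lies outside $\B_p$ exactly when $a_j<a_{j+1}^2$ for all $j$. Such points exist, and they satisfy $0<a_1<2^{-2^n}$.

By the proof of Lemma \ref{products}, a completion with Gaussian integer entries bounded by $R$ gives two avoiding forms with integer coefficients bounded by $2R$. Theorem \ref{variety}(3) then gives $72R^2>2^{2^n}$.
\end{proof}

\begin{example}\label{nosel}\rm
Apply Lemma \ref{frame} with no quadrics, and add the subspace $W=\{(a,a):a\in\C^d\}$. Its projection $P$ satisfies $\tr(PQ_z)=\|z\|^2$, so the family does phase retrieval. But a vector $(a,a)$ takes the value $2|a\cdot z|^2$ on $Q_z$. Fewer than $d/2$ of these expressions have a common nonzero real zero. Hence any selection of vectors from the family which does phase retrieval uses at least $d/2$ vectors from $W$.
\end{example}

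\section{Families which are one subspace short}

The subspace $W$ of Example \ref{nosel} completes every frame from Lemma \ref{frame}. To treat subspaces, we therefore add ambiguities which exclude all completions of large dimension. There will be one circle of them for each coordinate, and all the circles will share twelve auxiliary dimensions.

Let $\kappa=1$ if $\F=\R$ and $\kappa=2$ if $\F=\C$. Fix $h\ge13$, to be chosen in Lemma \ref{realize}, and put $X'=X^{(\kappa h)}$. Let $U_1,U_2$ be copies of $\R^{d+\kappa h-2}$, and let $e_1,\dots,e_J$ be the standard basis of $U=U_1\oplus U_2$. Let $K_U$ consist of the matrices
\[\begin{pmatrix}0&S\\S&0\end{pmatrix}\]
on $U$ for which $S$ is real symmetric and orthogonal to the symmetric matrices of the quadrics defining $X'$. Its members of rank two are the $\pm Q_z$ with $[z]\in X'$.

Let $E_1=E_2=\R^2\otimes\R^3$, $E=E_1\oplus E_2$ and $V=E\oplus U$. For $\ell_j=(1,j)$ and $s=(s_0,s_1,s_2)$, define vectors of $V$ by
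\[x_j(s)=(\ell_j\otimes s,\ 0,\ s_1e_j),\qquad y_j(s)=(0,\ \ell_j\otimes s,\ s_2e_j).\]
Let $Z\mapsto Q_j(Z)$ be the linear map on real symmetric $3\times3$ matrices which sends $ss^T$ to $x_j(s)\odot y_j(s)$. Put
\[K=K_U+\sum_{j=1}^J\{Q_j(Z):\ Z_{00}=Z_{11}+Z_{22}\},\]
and let $\mathcal C$ be the circle $\{(1,\cos\theta,\sin\theta)\}$.

\begin{lemma}\label{amb}
The nonzero members of $K$ of the form $x\odot y$ are exactly the nonzero real multiples of the matrices $Q_z$ with $[z]\in X'$ and $x_j(s)\odot y_j(s)$ with $s\in\mathcal C$.
\end{lemma}

\begin{proof}
The listed matrices belong to $K$ and have this form. Conversely, let
\[Q=x\odot y=Q_U+\sum_jQ_j(Z_j),\qquad Q_U\in K_U.\]
The $E_1\times E_1$ block vanishes, so $x$ or $y$ has zero component in $E_1$. Hence the rows of $Q$ indexed by $E_1$ have rank at most one. The same holds for $E_2$.

Let $\epsilon_0,\epsilon_1,\epsilon_2$ be the standard basis of $\R^3$. In the column of $e_j$, these two groups of rows contain $\ell_j\otimes Z_j\epsilon_2$ and $\ell_j\otimes Z_j\epsilon_1$. The $\ell_j$ are pairwise independent. So at most one $j$ has $Z_j\epsilon_2\neq0$, and at most one has $Z_j\epsilon_1\neq0$. If both columns of $Z_j$ vanish, then $Z_j=0$ by the relation on its diagonal. Thus at most two $Z_j$ are nonzero.

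It follows that the $E_1\times E_2$ block $\sum_j\ell_j\ell_j^T\otimes Z_j$ has rank $\sum_j\rank Z_j$, and this rank is at most one. If all $Z_j$ vanish, then $Q\in K_U$ and we are done. Otherwise exactly one $Z_j$ is nonzero, and it is a multiple of $ss^T$ with $s\in\mathcal C$. Then $Q$ and $Q_j(Z_j)$ have the same rows indexed by $E$. Both have rank two, as does their common $E\times E$ block. Their Schur complements therefore vanish, and $Q=Q_j(Z_j)$.
\end{proof}

Define an invertible operator on $V$ by
\[T(f_1,f_2,u)=(f_1+f_2,\ f_2,\ Cu),\qquad C=12J^2.\]
Let $D=\R^{h-12}$. Our Hilbert space is $V\oplus D$, complexified when $\F=\C$.

\begin{lemma}\label{realize}
One can choose $h$ and construct, in polynomial time, a family of subspaces of this space whose kernel is $TKT^T\oplus0$. The subspaces are spanned by rational or Gaussian rational vectors, and their dimensions are bounded by an absolute constant.
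\end{lemma}

\begin{proof}
\noindent{\bf Step 1:} $K^\perp$ is spanned by positive semidefinite matrices of bounded rank.

A real symmetric matrix $A$ on $V$ lies in $K^\perp$ exactly when $A_{UU}\in K_U^\perp$ and, for each $j$, the form
\begin{equation}\label{star}
(\ell_j\otimes s)^TA_{E_1E_2}(\ell_j\otimes s)+(\ell_j\otimes s)^T(s_2\alpha_j+s_1\beta_j)+s_1s_2A_{jj}
\end{equation}
is a multiple of $s_0^2-s_1^2-s_2^2$. Here $\alpha_j$ and $\beta_j$ are the components of $Ae_j$ in $E_1$ and $E_2$, and $A_{jj}=e_j^TAe_j$. Modulo $s_0^2-s_1^2-s_2^2$, every quadratic form equals $s_1m_1+s_2m_2$ for some linear forms $m_1,m_2$.

Let $U_0\subset U$ be spanned by the four vectors obtained by restricting $(1)_j$ and $(j)_j$ to $U_1$ and to $U_2$. We take three kinds of members of $K^\perp$.
\begin{itemize}
\item[(a)] Let $A_{EE}$ run through a basis, with $A_{UU}=0$. The first term of \eqref{star} has degree at most two in $j$, so it can be cancelled by $\alpha_j,\beta_j$ which are affine in $j$. These matrices have range in $E\oplus U_0$.
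\item[(b)] The space $K_U^\perp$ is spanned by matrices involving a bounded number of coordinates. Take one as $A_{UU}$, set $A_{EE}=0$, and cancel the last term of \eqref{star} using $\beta_j$ for those coordinates.
\item[(c)] If $A_{EE}=0$ and $A_{UU}=0$, the conditions for different $j$ are separate. Take a basis of the solutions for each $j$.
\end{itemize}
These span, as one sees by subtracting first to remove $A_{EE}$ and then to remove $A_{UU}$. When $\F=\C$, also take $i$ times each elementary antisymmetric matrix. Each generator has range in $E\oplus U_0$, or in the span of $E$ and boundedly many $e_j$.

Each of these spaces is the range of a positive semidefinite member of $K^\perp$. Indeed, the identity $I_E$ on $E$ belongs to $K^\perp$. For $E\oplus\lspan\{e_j\}$, apply (b) to $e_je_j^T$ and add a large multiple of $I_E$. Sums of these handle several coordinates. For $E\oplus U_0$, let $A_{UU}$ be the sum of $uu^T$ over the four vectors spanning $U_0$. It lies in $K_U^\perp$ and has $A_{jj}=1+j^2$. Take $\beta_j=-\ell_j\otimes\epsilon_2$, which is affine in $j$ and cancels the last term of \eqref{star}, and again add a large multiple of $I_E$.

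Adding a large multiple of the appropriate one of these matrices makes each generator positive semidefinite. Together with these matrices themselves, we get the desired spanning list, and its ranges span $V$. Multipliers with polynomially many digits suffice. Replace each $A$ on the list by $T^{-T}AT^{-1}$. The common annihilator is now $TKT^T$.

\medskip
\noindent{\bf Step 2:} Passing to orthogonal projections.

Factor each matrix on the list as $A=G\Delta G^*$ over $\mathbb Q$ or $\mathbb Q(i)$, with $G$ injective and $\Delta$ positive diagonal. Choose an integer $t$ such that $t\Delta^{-1}-G^*G$ is positive definite.

Repeatedly subtracting the largest square writes an integer with $b$ binary digits as a sum of $O(\log(b+1))$ squares. The same then holds for positive rationals. Since our matrices have bounded rank, Gaussian elimination now gives
\[t\Delta^{-1}-G^*G=H^*H,\]
where $H$ is injective, has entries in $\mathbb Q$ or $\mathbb Q(i)$, and has $O(\log(L+h))$ rows. Here $L$ is the length of the input. Take the least $h\ge13$ for which all these matrices have at most $h-12$ rows. Then $h=O(\log(L+1))$. Pad each $H$ with zero rows so that it maps into $D$.

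Let $O$ run through the cyclic shift matrices on $D$ with at most one sign changed, multiplied by $\pm1$, and also by $\pm i$ in the complex case. These are unitary, and their real span contains all matrices on $D$. Our family consists of lines in $D$ whose projections span the self-adjoint matrices on $D$, together with the column spaces of all the matrices $\binom{G}{OH}$. The latter have projections
\[P=t^{-1}\binom{G}{OH}\Delta\binom{G}{OH}^*.\]

The lines impose $Q_{DD}=0$ on a member $Q$ of the kernel. The remaining conditions then read
\[\tr(AQ_{VV})+2\re\tr(OH\Delta G^*Q_{VD})=0.\]
Varying $O$ shows that they are equivalent to $\tr(AQ_{VV})=0$ and $G^*Q_{VD}=0$. The ranges of the matrices $G$ span $V$, so together these say that $Q_{VV}\in TKT^T$ and $Q_{VD}=0$.
\end{proof}

\begin{theorem}\label{subspace}
Let $\F=\R$ or $\C$. Deciding whether one subspace completes a given family of subspaces of $\F^N$, with rational or Gaussian rational spanning vectors and $N$ part of the input, is $\EA$-complete. This remains true when the given subspaces have dimensions bounded by an absolute constant. No restriction is placed on the dimension of the added subspace.
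\end{theorem}

\begin{proof}
Membership was noted in Section 2. We show that the family of Lemma \ref{realize} has a completion if and only if $X'$ is $\kappa h$-avoidable. The result then follows from Lemma \ref{cone} and Theorems \ref{variety} and \ref{ss}.

Let $W$ be a subspace with projection $P$, and let $B$ be the $U_1\times U_2$ block of $P$. By Lemma \ref{amb}, $W$ completes the family exactly when
\begin{align}
\re(z^TBz)&\neq0\quad\text{for all }[z]\in X',\label{c1}\\
\re\langle PTx_j(s),Ty_j(s)\rangle&\ne0\quad\text{for all }j\text{ and all }s\in\mathcal C.\label{c2}
\end{align}

Suppose these hold, and put $\rho_j=C\|Pe_j\|$. The components of $Tx_j(s)$ and $Ty_j(s)$ in $E$ have norms at most $2J$ and $3J$. Therefore
\[\big|\re\langle PTx_j(s),Ty_j(s)\rangle-s_1s_2\rho_j^2\big|\le5J\rho_j+6J^2.\]
The product $s_1s_2$ takes both values $\pm\frac12$ on $\mathcal C$. If $\rho_j\ge12J$, the function in \eqref{c2} would take both signs, and so would have a zero. Hence $\|Pe_j\|<1/J$ for all $j$.

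It follows that $P$ has norm less than one on $U$. So $W\cap U=\{0\}$, and
\[\rank B\le\dim W\le\dim(E\oplus D)=h.\]
Thus $\re(z^TBz)$ is a sum of $\kappa h$ products of real linear forms. By \eqref{c1} and Lemma \ref{products}, $X'$ is $\kappa h$-avoidable.

Conversely, suppose $X'$ is $\kappa h$-avoidable. Pairing the forms when $\F=\C$, we obtain a matrix $G_0$ over $\F$ with $h$ columns such that $G_0^*z\ne0$ on $X'$. Regard $G=\binom{G_0}{G_0}$ as a map from $E\oplus D$ to $U$, and let $W$ be the graph of $\tau G$, with $\tau>0$. Then
\[B=\tau^2G_0(I+\tau^2G^*G)^{-1}G_0^*,\]
so \eqref{c1} holds. As $\tau\to0$, $P$ tends to the projection onto $E\oplus D$. The function in \eqref{c2} then tends uniformly to $\|\ell_j\otimes s\|^2>0$. Hence \eqref{c2} holds for small $\tau$.
\end{proof}

We can now answer \cite[Problem 5.4]{CCJW}. We read the bounds $M-2$ and $M-1$ printed there as $N-2$ and $N-1$, in agreement with \cite[Theorem 5.1]{CCJW}.

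\begin{corollary}
Every real family constructed in Lemma \ref{realize} has the following property. Whenever orthonormal bases of its subspaces are partitioned into two non-spanning sets, both sets span hyperplanes. Nevertheless, some of these families are completed by no subspace.

Moreover, unless $\EA=\forall\R$, the failure of all completions cannot be characterized by an existential sentence over $\R$ computable from the family in polynomial time. This applies both to subspaces and to complex vectors.
\end{corollary}

\begin{proof}
Suppose one set has codimension at least two, and let $y\ne0$ be orthogonal to the other. Then $x\odot y$ is an ambiguity for every nonzero $x$ orthogonal to the first set. So infinitely many non-proportional ambiguities share the factor $y$. This contradicts Lemma \ref{amb}: the two factors of an ambiguity are unique up to order and scale, and within each of the $J+1$ types listed there, either factor determines the other.

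For $p=0$ we have $\B_p=[0,1]^n$, so the corresponding family has no completion. Finally, an existential characterization of failure would place the problem of Theorem \ref{complex} or Theorem \ref{subspace} in $\forall\R$.
\end{proof}

One mixed case lies between Theorem \ref{hall} and Theorem \ref{subspace}. A real vector supplies only one product of linear forms, while our construction needs two.

\begin{problem}
What is the complexity of deciding whether one vector completes a given family of real subspaces?
\end{problem}

\begin{thebibliography}{99}

\bibitem{BCE} R. Balan, P. G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, \emph{Saving phase: injectivity and stability for phase retrieval}, Appl. Comput. Harmon. Anal. 37 (2014), 106--125.

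\bibitem{CCJW} J. Cahill, P. G. Casazza, J. Jasper and L. M. Woodland, \emph{Phase retrieval}, arXiv:1508.06687.

\bibitem{CCPW} J. Cahill, P. G. Casazza, J. Peterson and L. Woodland, \emph{Phase retrieval by projections}, arXiv:1305.6226.

\bibitem{Cal} E. Calabi, \emph{Linear systems of real quadratic forms}, Proc. Amer. Math. Soc. 15 (1964), 844--846.

\bibitem{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal. 38 (2015), 346--356.

\bibitem{DC} J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine and J. Worrell, \emph{On the complexity of the escape problem for linear dynamical systems over compact semialgebraic sets}, Proc. MFCS, 2021.

\bibitem{E} D. Edidin, \emph{Projections and phase retrieval}, arXiv:1506.00674.

\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. 318 (2013), 355--374.

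\bibitem{HK} M. Huang and J. Kim, \emph{Phase retrieval in $\C^4$ requires exactly eleven measurements}, arXiv:2607.27719.

\bibitem{JKM} P. Jungeblut, L. Kleist and T. Miltzow, \emph{The complexity of the Hausdorff distance}, Discrete Comput. Geom. 71 (2024), 177--213.

\bibitem{R} R. Rado, \emph{A theorem on independence relations}, Quart. J. Math. Oxford 13 (1942), 83--89.

\bibitem{SS} M. Schaefer and D. \v Stefankovi\v c, \emph{Beyond the existential theory of the reals}, Theory Comput. Syst. 68 (2024), 195--226.

\bibitem{Sh} P. W. Shor, \emph{Stretchability of pseudolines is NP-hard}, Applied Geometry and Discrete Mathematics, Amer. Math. Soc., 1991, 531--554.

\bibitem{V} C. Vinzant, \emph{A small frame and a certificate of its injectivity}, Proc. SampTA, 2015, 197--200.

\bibitem{WX} Y. Wang and Z. Xu, \emph{Generalized phase retrieval: measurement number, matrix recovery and beyond}, arXiv:1605.08034.

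\bibitem{X} Z. Xu, \emph{The minimal measurement number for low-rank matrix recovery}, Appl. Comput. Harmon. Anal. 44 (2018), 497--508.

\end{thebibliography}

\end{document}
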